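# Density estimation from unweighted k-nearest neighbor graphs: a shortcut

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Luxburg and Alamgir (2013) estimate the log-density of a sample by adding up differences of neighbor counts along a shortest path of its unweighted k-nearest neighbor graph. We give a short, self-contained proof of their consistency theorem, for the same domains, densities and range of $k$. The key observation is that the sum telescopes, so the path need not converge. In dimension one we obtain the theorem as printed. In higher dimensions the printed statement is false: its constant must be changed, and the path must be kept off the boundary. We prove the corrected statement and show that neither correction can be dropped. The same argument proves their conjecture on an estimate that uses only the adjacency matrix, with corresponding corrections.

## 1 Introduction

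**The problem.** Draw $n$ points from a density $p$ on $\mathbb{R}^d$ and link each of them to its $k$ nearest neighbors. At every vertex $x$ of a shortest path $\gamma_n$ from $X_0$ to $X_s$, let $\mathrm{Right}(x)$ count the neighbors ahead of $x$ and $\mathrm{Left}(x)$ those behind it. The main result of von Luxburg and Alamgir (2013, Theorem 4) says that, if $k$ is large enough,

$$\frac{2}{k}\sum_{x\in\gamma_n}\big(\mathrm{Right}(x)-\mathrm{Left}(x)\big)\;\longrightarrow\;\log p(X_s)-\log p(X_0)\quad\text{a.s.}$$

We look for the simplest proof of a statement of this form.

**Why is a new proof of interest?** Terada and von Luxburg (2014) build their theory of local ordinal embedding on this work. But the original argument is a sketch, Arias-Castro (2017) describes it as apparently incomplete, and we know of no complete version. Hashimoto et al. (2015) analyze a different estimate, based on the stationary distribution of the random walk. Their proof passes through a diffusion limit and assumes a smooth boundary and an equicontinuity property that they leave as a conjecture.

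**Where is the difficulty?** The original route compares the sum with a line integral along a geodesic of the underlying space. It needs a limit theorem for sums along graph paths, stated there as an adaptation of Alamgir and von Luxburg (2012). It also needs a smooth geodesic whose tangent can be matched with the direction of the graph path. Neighbor counts, neighborhood radii and gaps in the sample each get their own probabilistic estimate.

**Our solution.** We compare each summand with the increment of $\log p$ along the next edge. The two agree, up to a negligible error, if that edge reaches the rim of the neighborhood. A shortest path cannot afford to waste length, so the total shortfall of its edges tends to zero, and the sum telescopes. No limit of paths and no smoothness or uniqueness of geodesics is needed. The only probabilistic input is one application of Bernstein's inequality.

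The local expansion in Lemma 2 is the idea of von Luxburg and Alamgir (2013). The two length comparisons in Proposition 3 go back to Bernstein et al. (2000) and Alamgir and von Luxburg (2012). We prove all of these from scratch. The new step is to subtract the two comparisons and telescope.

**What has to be corrected?** For $d\ge2$, the factor $2$ must be replaced by a constant $c_d>2$. Moreover, the original theorem asks only the geodesic to avoid the boundary, and its proof takes for granted that the graph path follows suit. Arias-Castro et al. (2018) observed that the graph path may instead use the boundary as a "freeway". We show that the sum can then diverge. The proof of the theorem is contained in Section 4, and the counterexamples are in Section 6.

## 2 Notation and assumptions

**Underlying space.** The set $\mathcal X\subset\mathbb R^d$ is compact, and $\mathcal X_\varepsilon$ consists of its points at distance at least $\varepsilon$ from $\partial\mathcal X$. We fix $\varepsilon_0>0$ with $\mathcal X_{\varepsilon_0}$ non-empty and connected. Balls $B(x,r)$ are closed. The unit ball has volume $\eta_d$, with $\eta_0=1$. For $U$ uniform on the unit ball, put

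$$c_d:=\frac1{E|U_1|}=\frac{(d+1)\,\eta_d}{2\,\eta_{d-1}}.$$

Thus $c_1=2$ and $c_2=3\pi/4$. For $d\geq 2$ the density of $|U_1|$ is strictly decreasing on $[0,1]$, so $c_d>2$.

**Density.** The density $p$ is continuously differentiable on $\mathcal X$ and bounded below by $p_{\min}>0$. Its distribution is $P$. We write $f:=\log p$ and $q:=p^{1/d}$. By compactness, $q$ and $\nabla f$ are bounded and uniformly continuous.

**Graph.** In the directed graph $G_n$, each of $n$ i.i.d. points from $P$ sends an edge to its $k$ nearest neighbors. We write $\mathrm{Out}(x)$ and $\mathrm{In}(x)$ for the out- and in-neighbors of $x$, and $r(x)$ for the distance to its $k$th neighbor. The number of sample points in a set $A$ is $N(A)$. Almost surely there are no ties, so $N(B(x,r(x)))=k+1$. A vertex is *inner* if $B(x,r(x))\subset\mathcal X$. Given a unit vector $T$,

$$\mathrm{Right}(x):=|\{y\in\mathrm{Out}(x):\langle y-x,T\rangle>0\}|,\qquad \mathrm{Left}(x):=k-\mathrm{Right}(x).$$

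**Scale.** Throughout we assume the original conditions $k/n\to0$ and $k^{d+2}/(n^2\log^dn)\to\infty$. In terms of $\rho:=(k/(n\eta_d))^{1/d}$, they read

$$\rho\to0,\qquad k\rho^2/\log n\to\infty. \tag{1}$$

**Paths.** A rectifiable curve $\gamma$ in $\mathcal X$ has $p$-length $\ell_p(\gamma):=\int_\gamma q\,ds$. Fix two sample points $X_0\neq X_s$, and let $D$ be the infimum of $\ell_p$ over the curves that join them. A *geodesic* is a curve attaining $D$.

For a graph path $\gamma_n=(x_0,\dots,x_L)$ from $X_0$ to $X_s$, put $e_i:=x_{i+1}-x_i$. At $x_i$ we use the tangent $T_i:=e_i/|e_i|$, and at $x_L$ any unit vector. The original paper leaves the tangent of a graph path unspecified; Section 7 covers the other natural choices.

We call $\gamma_n$ *admissible* if its vertices are inner and no path from $X_0$ to $X_s$ with vertices in $\mathcal X_{\varepsilon_0/2}$ has fewer edges. Every shortest path of $G_n$ whose vertices are inner is admissible. So is every shortest path of the subgraph on the inner vertices.

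## 3 Warmup: the 1-dimensional case

Here is the idea on the line. Let $X_0<X_s$, $[X_0,X_s]\subset\mathcal X_{\varepsilon_0}$ and $r=r(x)$. Then $\mathrm{Right}(x)-\mathrm{Left}(x)\approx nr^2p'(x)$ and $k\approx2nrp(x)$, so

$$\frac2k\big(\mathrm{Right}(x)-\mathrm{Left}(x)\big)\approx rf'(x)\approx f(x+r)-f(x).$$

A shortest path usually moves from $x$ to about $x+r$, and therefore consecutive terms cancel. Section 4 makes this precise in every dimension.

On the line, admissibility is automatic. Suppose that $(x,y)$ is an edge and $x\le x'<y'\le y$ are sample points. Then $(x',y')$ is an edge too, because $B(x',y'-x')\subset B(x,y-x)$. The same holds for leftward edges. So a path that leaves $[X_0,X_s]$ can be shortened by projecting its vertices onto this interval and removing repetitions. Hence shortest paths stay in $\mathcal X_{\varepsilon_0}$, where all vertices are eventually inner by Lemma 2. As $c_1=2$, Theorem 4 below gives exactly the printed statement when $d=1$.

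## 4 The estimate in the d-dimensional case

### 4.1 Link differences at one vertex

**Lemma 1 (Counting)** *Fix $C>0$. Almost surely,*

$$N(A)=nP(A)+o(k\rho),$$

*uniformly over all balls and half balls $A$ with center in $\mathcal X$ and radius at most $C\rho$, and over intersections of two such balls.*

*Proof.* For a fixed set $A$, Bernstein's inequality for the binomial distribution states that

$$\Pr\big(|N(A)-nP(A)|>t\big)\le2\exp\big(-t^2/(2nP(A)+t)\big).$$

If $nP(A)=O(k)$ and $t=\delta k\rho$ with $\delta>0$ fixed, this bound decays faster than any power of $n$, by (1). By Borel–Cantelli, the claim holds for any deterministic family of polynomially many such sets.

The rest is standard bracketing. Given $A=\{z:|z-x|\le r,\ \langle z-x,T\rangle>0\}$, round the coordinates of $x,r,T$ to multiples of $1/n$. Then tighten, respectively relax, both inequalities by a suitable constant times $1/n$. This gives sets $A^-\subset A\subset A^+$ from a deterministic family of size $O(n^{2d+1})$, with $nP(A^+\setminus A^-)=O(1)=o(k\rho)$. The same brackets serve for the closed half ball. For balls, drop the second inequality. For intersections, intersect the brackets. □

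The rest of this section is deterministic. We work on the event that Lemma 1 holds for every integer $C$.

**Lemma 2 (Local expansion)** *Let $C:=(2/p_{\min})^{1/d}$. For large $n$, every vertex $x$ with $B(x,C\rho)\subset\mathcal X$ is inner. Uniformly over inner vertices $x$ and unit vectors $T$,*

$$q(x)\,r(x)=\rho+o(\rho^2), \tag{2}$$

$$\frac{c_d}{k}\big(\mathrm{Right}(x)-\mathrm{Left}(x)\big)=r(x)\,\langle\nabla f(x),T\rangle+o(\rho). \tag{3}$$

*Proof.* A ball of radius $C\rho$ inside $\mathcal X$ has mass at least $2k/n$, so it holds more than $k+1$ sample points. This proves the first claim. It also shows that $r:=r(x)\le C\rho$ whenever $x$ is inner. For such $x$ and $|z|\le r$,

$$p(x+z)=p(x)\big(1+\langle\nabla f(x),z\rangle+o(\rho)\big).$$

Integrate over $|z|\le r$. The linear term is odd, so Lemma 1 gives

$$n\eta_dr^dp(x)=k\,(1+o(\rho)),$$

which is (2). Now integrate against the sign of $\langle z,T\rangle$. By symmetry, the constant term and the part of $\nabla f(x)$ orthogonal to $T$ drop out. Lemma 1 gives

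$$\mathrm{Right}(x)-\mathrm{Left}(x)=n\eta_dr^dp(x)\cdot r\,E|U_1|\,\langle\nabla f(x),T\rangle+o(k\rho),$$

which is (3). □

### 4.2 Shortest paths waste no length

**Proposition 3 (Total shortfall)** *Assume that some geodesic $\gamma$ lies in $\mathcal X_{\varepsilon_0}$. Then admissible paths exist for large $n$, and uniformly over them,*

$$\rho L\le D+o(1)\qquad\text{and}\qquad\sum_{i<L}\big(r(x_i)-|e_i|\big)\to0.$$

*Proof.* Fix $\delta>0$. Cut $\gamma$ into $m=\lceil(1+\delta)D/\rho\rceil$ arcs of equal $p$-length. A ball around a cut point whose radius is a fixed multiple of $\rho$ has mass of order $k/n$, so by Lemma 1 it contains a sample point. We can therefore move the cut points by $o(\rho)$ to vertices $X_0=y_0,\dots,y_m=X_s$ in $\mathcal X_{\varepsilon_0/2}$. These are inner. By the uniform continuity of $q$ and by (2), for large $n$,

$$q(y_j)\,|y_{j+1}-y_j|\le\frac{\rho}{1+\delta}+o(\rho)<q(y_j)\,r(y_j).$$

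So consecutive $y_j$ are equal or joined by an edge. Hence admissible paths exist and have $L\le m$. As $\delta$ is arbitrary, $\rho L\le D+o(1)$.

The polygon through $x_0,\dots,x_L$ lies in $\mathcal X$ because its vertices are inner. Its $p$-length is therefore at least $D$. It has $O(1/\rho)$ edges, each of length $O(\rho)$, so

$$\sum_{i<L}q(x_i)\,|e_i|\ge D-o(1),\qquad\text{while}\qquad\sum_{i<L}q(x_i)\,r(x_i)=\rho L+o(1)\le D+o(1).$$

Subtract, and use $r(x_i)\ge|e_i|$ and $q\ge p_{\min}^{1/d}$. □

### 4.3 Telescoping to obtain the density

**Theorem 4 (Density estimate)** *Under the assumptions of Section 2, suppose that some geodesic from $X_0$ to $X_s$ lies in $\mathcal X_{\varepsilon_0}$. Then, almost surely, admissible paths exist for large $n$, and for every choice of admissible paths $\gamma_n$,*

$$\frac{c_d}{k}\sum_{x\in\gamma_n}\big(\mathrm{Right}(x)-\mathrm{Left}(x)\big)\;\longrightarrow\;\log p(X_s)-\log p(X_0).$$

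*Proof.* The vectors $r(x_i)T_i$ and $e_i$ are at distance $r(x_i)-|e_i|$. So (3) and the mean value theorem give

$$\frac{c_d}{k}\big(\mathrm{Right}(x_i)-\mathrm{Left}(x_i)\big)=f(x_{i+1})-f(x_i)+O\big(r(x_i)-|e_i|\big)+o(\rho).$$

Sum over $i<L$. The increments of $f$ add up to $f(X_s)-f(X_0)$, and by Proposition 3 both error terms add up to $o(1)$. The last vertex contributes $O(\rho)$, by (3). □

## 5 The estimate from the adjacency matrix

The counts Right and Left refer to a hyperplane, which the graph does not reveal. Von Luxburg and Alamgir (2013, Section 5) propose to replace them at $x_i$ by $M(x_i,x_{i+1})$ and $M(x_i,x_{i-1})$, where

$$M(x,y):=|\mathrm{Out}(x)\cap\mathrm{In}(y)|.$$

They conjecture that the resulting estimate is consistent, and name two obstacles: short edges, and the shape of $\mathrm{In}(y)$. Proposition 3 removes the first. The second disappears because, to the accuracy needed, $\mathrm{In}(y)$ is a translated ball. Related expansions of the neighborhood radius appear in Ting et al. (2010) and Dagès et al. (2026).

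We omit the two undefined terms at the ends of the path and group the others by edges.

**Theorem 5 (Estimate from link counts)** *In the setting of Theorem 4, suppose that the vertices of $\gamma_n$ lie in $\mathcal X_\varepsilon$ for a fixed $\varepsilon>0$. Put $c_d^*:=\frac{d\,\eta_d}{2\eta_{d-1}}(4/3)^{(d-1)/2}$. Then, almost surely,*

$$\frac{c_d^*}{k}\sum_{i<L}\big(M(x_i,x_{i+1})-M(x_{i+1},x_i)\big)\;\longrightarrow\;\log p(X_s)-\log p(X_0).$$

*Proof.* Let $(x,y)$ be an edge of $\gamma_n$. Write $e=y-x$, $r=r(x)$, $B_v=B(v,r(v))$ and $w=-r^2\nabla f(x)/d$. All vertices $z\in B_x\cup B_y$ are inner, so $r(z)^2=\rho^2\exp(-2f(z)/d)+o(\rho^3)$ by (2). For $v\in\{x,y\}$, this yields

$$r(z)^2=r(v)^2+2\langle w,z-v\rangle+o(\rho^3).$$

Since $|w|=O(\rho^2)$, the condition $|z-v|\le r(z)$ for membership in $\mathrm{In}(v)$ becomes $|z-v-w|\le r(v)+o(\rho^2)$. Changing a radius by $o(\rho^2)$ changes $nP$ by $o(k\rho)$. So Lemma 1 gives

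$$M(x,y)-M(y,x)=nP\big(B_x\cap(B_y+w)\big)-nP\big((B_x+w)\cap B_y\big)+o(k\rho).$$

Translate the second set by $-w$, at a cost of $O(k\rho^2)$. The two sets are now $B_x\cap(B_y\pm w)$. They differ on a region of volume $O(\rho^{d+1})$, on which $p=p(x)+O(\rho)$. Let $V(\tau)$ be the volume common to two balls of radii $r(x)$ and $r(y)$ whose centers are $\tau$ apart. Then

$$M(x,y)-M(y,x)=np(x)\big(V(|e+w|)-V(|e-w|)\big)+o(k\rho),$$

and this is always $O(k\rho)$.

Suppose that $t:=|e|/r\ge1/2$, and put $T=e/|e|$. Then $|e\pm w|=|e|\pm\langle w,T\rangle+O(\rho^3)$. Moreover, $-V'$ is the $(d-1)$-dimensional volume of the disc that separates the two caps of the intersection. Between $|e-w|$ and $|e+w|$, this volume is $\eta_{d-1}r^{d-1}(1-t^2/4)^{(d-1)/2}(1+o(1))$. With (2) we get

$$\frac{c_d^*}{k}\big(M(x,y)-M(y,x)\big)=\Big(\frac{4-t^2}{3}\Big)^{(d-1)/2}r\,\langle\nabla f(x),T\rangle+o(\rho).$$

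Hence the left side equals $f(y)-f(x)+O(r-|e|)+o(\rho)$. This remains true for $t<1/2$, because then $\rho=O(r-|e|)$. Now sum as in Theorem 4. □

The conjectured constant also needs correction: for $d=1$ it is $2$, whereas $c_1^*=1$.

## 6 Counterexamples

This section is not used in the proofs above. It explains why Theorem 4 departs from the printed statement.

**The constant.** Let $d\ge2$, let $\mathcal X$ be the unit ball, let $p$ be affine and non-constant, and put $\varepsilon_0=1/4$. With positive probability, $X_0\in\mathcal X_{2\varepsilon_0}$, $D<p_{\min}^{1/d}\varepsilon_0/2$ and $p(X_0)\ne p(X_s)$. Geodesics then lie in $B(X_0,\varepsilon_0/2)$. For large $n$, so does every shortest path of $G_n$: it has at most $(D+o(1))/\rho$ edges, and by (2) an edge that starts in this ball has length at most $(1+o(1))\rho/p_{\min}^{1/d}$.

So Theorem 4 applies. With the factor $2$, the sum converges to $2/c_d$ times the claimed limit.

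**The boundary.** No choice of constant rescues the statement for unrestricted shortest paths.

**Proposition 6 (Divergence)** *Let $k=\lfloor n/\log n\rfloor$. There is a set $\mathcal X\subset\mathbb R^2$ with uniform density, satisfying the assumptions of Section 2, for which the following has positive probability. The geodesic is unique and lies in $\mathcal X_{\varepsilon_0}$, and yet, along a subsequence, all shortest paths $\gamma_n$ of $G_n$ from $X_0$ to $X_s$ satisfy*

$$\frac1k\sum_{x\in\gamma_n}\big(\mathrm{Right}(x)-\mathrm{Left}(x)\big)\to-\infty.$$

*Proof.* We place thin dust above a rectangle. Shortest paths will climb into the dust, with almost all neighbors behind them.

*The space.* Put $h_1=1/10$, $\delta_j=\exp(-h_j^{-2})$, $n_j=\lceil\exp(1/\delta_j)\rceil$ and $h_{j+1}=\delta_j/10$. Let $F_j$ be the union of the discs of radius $n_j^{-1/4}$ around the points of $\delta_j\mathbb Z^2$ in $[-3,3]\times(0,h_j]$. Let $Q=[-4,4]\times[-4,0]$ and $\mathcal X=Q\cup\bigcup_jF_j$. This set is compact, and for $\varepsilon_0=1/2$ the set $\mathcal X_{\varepsilon_0}$ is a rectangle.

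Suppose that $X_0$ and $X_s$ lie within $1/10$ of $(-2,-1)$ and $(2,-1)$. The geodesic is the segment between them, of length at least $3.8$. Their distances to $\partial Q$ add up to some $a\le2.2$.

*The graph.* Take $n=n_j$, $h=h_j$ and $\delta=\delta_j$. Put $\sigma=\rho/q$ and $\Lambda=\log_2(1/\sigma)$. Then $\sigma^2$ is of order $\delta$, and $1/h=o(\Lambda)$. The *dust* $\bigcup_{i\ge j}F_i$ has area $O(n^{-1/2}\log^2n)$. By Markov's inequality, a union bound and Borel–Cantelli, almost surely for large $j$:

- the dust holds $o(k)$ sample points;
- every disc of $F_j$ holds a sample point;
- every point of $Q$ is within $\delta$ of a sample point in $Q$.

For a vertex $x$ in $Q$ or in the dust, let $t(x)$ be its height above $Q$ (zero in $Q$), and put $H(x)=t(x)+3\sigma$. Then

$$\max\{t(x),\sigma/2\}\le r(x)\le H(x). \tag{4}$$

Indeed, $B(x,t(x))$ holds only dust, and $B(x,\sigma/2)$ has mass at most $k/(4n)$. The ball of radius $3\sigma$ around the nearest point of $Q$ has mass at least $9k/(4n)$. So (4) follows from Lemma 1. Consequently, $H$ at most doubles along an edge. Also, the layers $F_i$ with $i<j$ cannot be reached, since they lie above height $9h$.

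Call $x$ *deep* if $B(x,2\sigma)\subset Q$, and *shallow* otherwise. By Lemma 2, a deep vertex has $r(x)=\sigma+o(\delta)$ and $\mathrm{Right}(x)-\mathrm{Left}(x)=o(k\sigma)$.

*A fast path.* Go up from $X_0$ to depth $3\sigma$, gaining $\sigma-O(\delta)$ per hop. By (4), another $O(1)$ hops reach height $\sigma$. Climb a column of discs, passing from height $t$ to at least $2t-2\delta$ in each hop. This reaches height $h/3$ within $\Lambda+O(1)$ hops. Cross to the column above $X_s$ in $O(1/h)$ hops, and drop to its lowest disc in one hop. Reach depth $3\sigma$ in $O(1)$ hops and descend to $X_s$. Thus a shortest path has

$$L\le a/\sigma+\Lambda+o(\Lambda).$$

*Every shortest path climbs.* Its edges out of deep vertices have total length at most $a+o(1)$. So its edges out of shallow vertices have total length at least $1$. Shallow vertices and their out-neighbors lie outside $Q$ or within $5\sigma$ of $\partial Q$. Hence at least $a/\sigma-O(1)$ deep vertices come before the first shallow vertex or after the last one. This leaves at most $\Lambda+o(\Lambda)$ shallow vertices, and by (4) one of them has $H\ge1/(2\Lambda)$.

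Consider the run of consecutive shallow vertices that leads to this one. It starts at an out-neighbor of a deep vertex, where $H=3\sigma$. Along the run, $\log_2H$ gains at least $\Lambda-o(\Lambda)$ in at most $\Lambda+o(\Lambda)$ steps, and at most $1$ in each step. Therefore $\Lambda-o(\Lambda)$ of these steps start with $H\ge30\sigma$ and multiply $H$ by at least $3/2$.

*The sum.* Such a step rises by at least $H/2$ and has length at most $H$, so it points within $60^\circ$ of straight up. The neighbors in $Q$ of its starting point lie at least $0.9H$ lower and at most $H$ away, so less than $30^\circ$ from straight down. They all count as Left, and hence $\mathrm{Right}-\mathrm{Left}=-k+o(k)$.

The other shallow vertices contribute $o(k\Lambda)$ in total, and the deep ones $o(k)$. So the sum, divided by $k$, is $-\Lambda+o(\Lambda)$. □

## 7 Extensions

**The incoming edge as tangent.** Along an edge of an admissible path, $r$ changes by $o(\rho)$ and $\nabla f$ by $o(1)$. So by (3) and a shift of the index, Theorem 4 also holds if $T$ is the direction of the incoming edge.

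**The tangent of the geodesic.** Suppose that the geodesic $\gamma$ is unique and has a continuous tangent. Then Theorem 4 also holds if $T_i$ is the tangent of $\gamma$ at a point nearest to $x_i$.

To see this, traverse the polygon so that it reaches $x_i$ at time $i/L$. The proof of Proposition 3 shows that $\rho L\to D$. By (2), the speed of the polygon, measured in $p$-length, is at most $D+o(1)$. Every uniform limit joins $X_0$ to $X_s$ with speed at most $D$, so it is $\gamma$ at constant speed $D$. By Arzelà–Ascoli, $\max_i|x_i-\gamma(i/L)|\to0$. Hence $r(x_i)T_i=\gamma'(i/L)/L+o(\rho)$, and (3) turns the estimate into a Riemann sum for $\int_0^1(f\circ\gamma)'\,dt$.

Both corrections are still needed under this convention. The first example in Section 6 applies as before. In Proposition 6 the segment is almost surely not horizontal, and the same proof, with a larger constant in place of $30$, shows that the sum is unbounded.

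## 8 Conclusions

The consistency of the path estimate rests on one counting lemma, one Taylor expansion, and the fact that shortest paths waste no length. The same three facts handle the estimate built from the adjacency matrix.

Two limitations remain. First, when the shortest path of $G_n$ approaches the boundary, one has to restrict the graph to interior vertices, and we have not shown how to recognize these from the adjacency matrix on an arbitrary compact domain. Second, our proof controls each summand separately, which is where the lower bound on $k$ enters. Like the original theorem, it says nothing about sparse graphs with $k\approx\log n$.
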